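# Detecting Adversarial Patches Is (Nearly) As Hard As Classifying Them, Even in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Tramèr (2022) showed that a robust detector of adversarial examples yields a robust classifier at half the distance. He asked whether such a reduction can be *efficient*, and whether one exists for *adversarial patches*. We prove two reductions for patches.

The first is efficient, given an *inpainter* that samples hidden pixels from the data distribution. It turns a detector with robust risk $\beta$ against $2k$ patches into a certified classifier with robust risk $2\beta+\gamma$ against $k$ patches. Its cost is polynomial in $1/\gamma$ and in the number of patch placements, however many contents a patch can have. Applied to an ordinary classifier with error $\alpha$, the same algorithm achieves robust risk $2(\alpha+\mathrm{OPT})+\gamma$, on every distribution.

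The second reduction shows that on Markov random fields, detecting *one* patch is enough. A detector for one square patch of side $2kp$ yields a classifier for $k$ patches of side $p$. The risk grows by a factor of at most $2k$ for two classes, and at most $8k$ for any number of classes. The side length and the factor $2k$ are optimal, and the statement is false for general distributions.

## 1. Introduction

An adversarial patch overwrites a region of an input with arbitrary content (Brown et al., 2017). Some defenses try to *classify* patched inputs (Chiang et al., 2020; Levine & Feizi, 2020; Xiang et al., 2022). Others only try to *detect* them (McCoyd et al., 2020; Xiang & Mittal, 2021).

For attacks bounded in a metric, Tramèr (2022) proved that detection at distance $\epsilon$ implies classification at distance $\epsilon/2$. To see what this leaves open, take two imaginary defenses for a binary image task:

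- defense A may reject inputs, and has $99.5\%$ robust accuracy against **one** $32\times32$ patch;
- defense B never rejects, and has $95\%$ *certified* accuracy against **two** $8\times8$ patches, placed anywhere.

*Can someone who holds defense A build defense B?*

Tramèr's reduction meets two obstacles, which are the first two open problems of his paper. It searches for a nearby input that the detector accepts, and there are exponentially many patch contents to try. It also needs a detector that withstands the union of two attacks. Here that means four scattered patches, about which defense A promises nothing.

*We show that inpainting removes the first obstacle, and that conditional independence of distant pixels removes the second.*

Our first result (Theorem 5) is a reduction that uses a polynomial number of calls to the detector and to an inpainter. It loses a factor of two in the risk and assumes nothing else about the distribution. It also applies to classifiers with no robustness at all. Thus, given an inpainter, certified patch robustness reduces to ordinary classification, with risk at most about twice the sum of the clean error and the best possible robust risk.

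Our second result (Theorem 9) concerns Markov random fields. Suppose two likely images have different labels and differ in two distant patches. Exchanging one patch between them gives two hybrids, and a one-patch detector cannot be robust on the originals and also on a hybrid. The difficulty is that many pairs can share the same hybrids. We show by an entropy argument that the hybrids still carry enough probability. The bound does not depend on the image size, the alphabet, or the strength of the local interactions. Under both assumptions, defense A does yield defense B.

The closest algorithmic work is that of Mansour et al. (2015) and Feige et al. (2015), who use local algorithms for near-optimal robust inference. Feige et al. express the problem as a vertex cover, and Bhagoji et al. (2019) give the related optimal transport view. These local algorithms enumerate the corruptions of an input, so their cost is exponential in the area of a patch. Masking defenses such as PatchCleanser (Xiang et al., 2022) avoid this enumeration, and have been combined with inpainting (Yatsura et al., 2023). They need a predictor that is correct under all masks at once. We construct such a predictor with a guarantee relative to the optimal robust risk.

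## 2. Reductions Between Patch Detectors and Classifiers

### 2.1 Preliminaries

Inputs lie in $\Sigma^n$ for a finite alphabet $\Sigma$. Examples $(x,y)$ are drawn from a distribution $\mathcal D$, with labels $y\in[C]$ that may be noisy. We write $\mu$ for the law of $x$ and $\Omega$ for its support. A classifier maps inputs to $[C]$. A detector may also output $\bot$. The clean risk is $R(h)=\Pr[h(x)\ne y]$.

Fix any family $\mathcal B$ of subsets of $[n]$, called *patches*. These could be squares in an image, spans of a text, or documents in a retrieved list. Let $d(x,x')$ be the least number of patches that cover all coordinates where $x$ and $x'$ differ, or $\infty$ if there is no cover. It satisfies the triangle inequality.

Fix $k\ge1$. A *mask* is a union of at most $2k$ patches. The number of masks is $N\le(|\mathcal B|+1)^{2k}$.

**Definition 1 (Robust risks).** The robust risk of a classifier $g$ against $k$ patches is
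$$R^k_{\rm adv}(g)=\Pr\big[\exists \hat x:\ d(x,\hat x)\le k,\ g(\hat x)\ne y\big].$$
Its minimum over all classifiers is $\mathrm{OPT}_k$.

For a detector $f$ and a class of allowed perturbations, let $A_c$ be the set of inputs $x$ such that $f(x)=c$ and $f(\hat x)\in\{c,\bot\}$ for every allowed perturbation $\hat x$ of $x$. The *robust risk with detection* of $f$ is $\Pr[x\notin A_y]$.

These are the risks used by Tramèr (2022). Note that no allowed perturbation leads from $A_c$ to $A_{c'}$ when $c\ne c'$. We write $\bar f$ for the classifier obtained from $f$ by replacing $\bot$ with the label $1$.

Both of our reductions pass through the following quantity.

**Definition 2 (Separation loss).** A set $G\subseteq\Sigma^n$ is *separated* for a classifier $h$ if $d(x,x')>2k$ whenever $x,x'\in G$ and $h(x)\ne h(x')$. Its loss is $\Pr[x\notin G\text{ or }h(x)\ne y]$. The least loss of a separated set is $s_k(h)$.

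**Lemma 3.** *For every classifier $h$ and detector $f$:*

*(a) $\mathrm{OPT}_k\le s_k(h)$.*

*(b) If $f$ has robust risk with detection $\beta$ against $2k$ patches, then $s_k(\bar f)\le\beta$.*

*(c) $s_k(h)\le R(h)+\mathrm{OPT}_k$, and $s_k(h)\le R^k_{\rm adv}(h)$.*

*Proof.* (a) Let $G$ be separated. On input $\hat x$, output $h(x')$ for any $x'\in G$ with $d(\hat x,x')\le k$, or the label $1$ if there is none. All such $x'$ are within distance $2k$ of each other, so they have the same label. This classifier is robust on $(x,y)$ whenever $x\in G$ and $h(x)=y$.

(b) Take $G=\bigcup_cA_c$.

(c) For a classifier $g$, let $G$ be the set of $x$ such that $g$ equals $h(x)$ on all inputs within distance $k$ of $x$. If $x,x'\in G$ and $d(x,x')\le2k$, copying at most $k$ patches of $x'$ onto $x$ gives an input $z$ within distance $k$ of both. Then $h(x)=g(z)=h(x')$, so $G$ is separated. It contains $x$ whenever $h(x)=y$ and $g$ is robust on $(x,y)$. Take $g$ optimal for the first bound, and $g=h$ for the second. ∎

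**Definition 4 (Inpainter).** An inpainter receives a mask $S$, the coordinates of $x$ outside $S$, and random coins. It outputs a sample from $\mu$ conditioned on agreeing with $x$ outside $S$. If that event has probability zero, its output is arbitrary.

Approximate inpainters are treated in Section 2.4.

### 2.2 Robust Detection Implies Efficient Robust Classification

An obvious plan is to inpaint each mask many times and take a majority vote. This does not make all masks correct at once. For example, let patches be single binary pixels, $k=1$ and $m=\binom n2$. Give the zero image label $1$ and probability $2/(m+2)$. Give each image with exactly two ones label $2$ and probability $1/(m+2)$. Then $\mathrm{OPT}_1\le2/(m+2)$. Yet every image of class $2$ has a mask on which two thirds of the inpaintings have the wrong label.

Here one rare image spoils many others. Our reduction prevents this by letting conflicting images cancel each other, equal mass for equal mass, before any of them is used for a prediction.

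**Theorem 5 (Efficient reduction).** *Let $h$ be any classifier and let $\gamma\in(0,1)$. Given an inpainter, we can construct a classifier $g_{\rm clf}$ and a detector $g_{\rm det}$ that are deterministic once a random string $\omega$ is fixed. On every input they make $O(N^5/\gamma^4)$ calls to $h$ and the inpainter, and*
$$\mathbb E_\omega\big[R^k_{\rm adv}(g_{\rm clf})\big]\le 2s_k(h)+\gamma .$$
*The same bound holds for the expected robust risk with detection of $g_{\rm det}$ against $2k$ patches. Whenever $g_{\rm det}(x)=c\ne\bot$, the classifier $g_{\rm clf}$ outputs $c$ on all inputs within distance $k$ of $x$.*

*Set $L=\lceil3N/\gamma\rceil$ and $T=L^2$. The construction has four parts, and each random choice uses fresh coins from $\omega$.*

- *$\mathrm{Survive}(x,t)$. For $i=1,\dots,t$, inpaint $x$ on a uniformly random mask to get $x'$. If $h(x')\ne h(x)$, call $\mathrm{Survive}(x',i-1)$, and if that call returns true, stop and return false. If the loop finishes, return true.*
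- *The masked prediction $m_S(x)$. Inpaint $x$ on $S$ independently $L$ times, and run $\mathrm{Survive}(\cdot,T)$ on each result. Output the label that $h$ gives to the first survivor. If there is no survivor, or if more than $L^2(T+1)$ inpainter calls would be needed, stop and output $1$.*
- *The detector. Output $c$ if $m_S(\hat x)=c$ for all masks $S$, and $\bot$ if there is no such $c$.*
- *The classifier. Let $P$ and $P'$ range over unions of at most $k$ patches. Find $P$ for which $m_{P\cup P'}(\hat x)$ is the same for all $P'$, and output that label. If there is no such $P$, output $1$.*

The attack in $R^k_{\rm adv}$ is chosen after $\omega$, so the attacker may know all the coins. The last two parts are the masking rules of McCoyd et al. (2020) and Xiang et al. (2022).

The procedure Survive is modeled on the local simulation of greedy matching by Nguyen & Onak (2008). Yoshida et al. (2009) showed that this simulation is fast on average when edges are explored from earliest to latest. Our graph has exponential degree and can only be sampled, so we analyze the recursion directly.

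For $x\in\Omega$, let $I_S(x,x')$ be the probability that inpainting $x$ on $S$ gives $x'$. Define
$$K(x,x')=\frac1N\sum_S I_S(x,x')\,\mathbb 1\{h(x)\ne h(x')\}.$$
For functions on $\Omega$, write $(Ka)(x)=\sum_{x'}K(x,x')a(x')$ and $\langle a,b\rangle=\mathbb E_\mu[ab]$. Products of functions are pointwise.

If $x$ and $x'$ agree outside $S$, then $\mu(x)I_S(x,x')$ is $\mu(x)\mu(x')$ divided by the probability of their common part. Otherwise it is zero. This is symmetric in $x$ and $x'$, so $\langle a,Kb\rangle=\langle Ka,b\rangle$.

Let $w_t(x)$ be the probability that $\mathrm{Survive}(x,t)$ returns true. Fix a function $\varphi\ge0$, and charge $\varphi(z)$ each time an image $z$ is inpainted. Let $c_t(x)$ be the expected total charge of $\mathrm{Survive}(x,t)$, including its recursive calls.

**Lemma 6.** *For every $T\ge1$ and every set $G$ that is separated for $h$:*

*(a) $\mathbb E_\mu[c_T]\le T\,\mathbb E_\mu[\varphi]$.*

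*(b) $\langle w_T,Kw_T\rangle\le1/T$.*

*(c) $\mathbb E_\mu[\mathbb 1_G(1-w_T)]\le\mu(G^c)$.*

*Proof.* A run of $\mathrm{Survive}(x,t+1)$ is a run of $\mathrm{Survive}(x,t)$, followed with probability $w_t(x)$ by one more iteration with fresh coins. Hence $w_0=1$, $c_0=0$, and
$$w_{t+1}=w_t-w_t\,Kw_t,\qquad c_{t+1}=c_t+w_tb_t,\qquad\text{where } b_t=\varphi+Kc_t\ge0 .$$
In particular $0\le w_{t+1}\le w_t$.

(a) We have $b_{t+1}=b_t+K(w_tb_t)$. Since $K$ is self-adjoint and has nonnegative entries,
$$\begin{aligned}
\langle b_{t+1},w_{t+1}\rangle&=\langle b_t,w_{t+1}\rangle+\langle w_tb_t,Kw_{t+1}\rangle\\
&\le\langle b_t,\,w_t-w_tKw_t\rangle+\langle w_tb_t,Kw_t\rangle=\langle b_t,w_t\rangle .
\end{aligned}$$
So $\mathbb E_\mu[c_{t+1}-c_t]=\langle b_t,w_t\rangle\le\langle b_0,w_0\rangle=\mathbb E_\mu[\varphi]$. Now sum over $t<T$.

(b) The numbers $\langle w_t,Kw_t\rangle=\mathbb E_\mu[w_t-w_{t+1}]$ are nonincreasing in $t$ and sum to at most $1$.

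(c) Since $G$ is separated, $K(x,x')=0$ when both points lie in $G$. Therefore
$$\begin{aligned}
\mathbb E_\mu[\mathbb 1_G(w_t-w_{t+1})]&=\langle \mathbb 1_Gw_t,\,K(\mathbb 1_{G^c}w_t)\rangle\\
&\le\langle Kw_t,\,\mathbb 1_{G^c}w_t\rangle=\mathbb E_\mu[\mathbb 1_{G^c}(w_t-w_{t+1})].
\end{aligned}$$
Summing over $t<T$ gives the claim. ∎

*Proof of Theorem 5.* For fixed $\omega$, the value $m_S(x)$ depends only on the coordinates of $x$ outside $S$. Suppose that $m_S(x)=c$ for all masks $S$.

If $\hat x$ differs from $x$ only inside a mask $S$, then $m_S(\hat x)=c$. So $g_{\rm det}(\hat x)\in\{c,\bot\}$.

If $\hat x$ differs from $x$ only inside a union $P^*$ of at most $k$ patches, then $m_{P^*\cup P'}(\hat x)=c$ for all $P'$. So $P^*$ passes the classifier's test. Any $P$ that passes the test gives the label $m_{P\cup P^*}(\hat x)=c$. Thus $g_{\rm clf}(\hat x)=c$.

It remains to bound the probability, over $(x,y)\sim\mathcal D$ and $\omega$, that $m_S(x)\ne y$ for some $S$. Let $G$ attain $s_k(h)$. For the analysis, let each $m_S(x)$ run to completion, and also run $\mathrm{Survive}(x,T)$ with independent coins. A wrong masked prediction requires one of five events.

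1. *$x\notin G$ or $h(x)\ne y$.* This has probability $s_k(h)$.

2. *$x\in G$, but $x$ does not survive.* By Lemma 6(c), this has probability at most $\mu(G^c)\le s_k(h)$.

3. *$x$ survives, but for some $S$ none of the $L$ inpaintings does.* Given the coordinates outside $S$, the image $x$ and its inpaintings are independent and identically distributed. If $a$ is their conditional survival probability, the event has conditional probability $a(1-a)^L\le1/L$. The total over all masks is at most $N/L$.

4. *$x$ survives, and for some $S$ a surviving inpainting has a label other than $h(x)$.* By a union bound and Lemma 6(b), this has probability at most $LN\langle w_T,Kw_T\rangle\le N/L$.

5. *Some $m_S(x)$ exceeds its limit on calls.* Each of its $L$ inpaintings has law $\mu$. By Lemma 6(a) with $\varphi=1$, it makes at most $L(T+1)$ inpainter calls in expectation. Markov's inequality and a union bound give probability at most $N/L$.

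The sum is at most $2s_k(h)+3N/L\le2s_k(h)+\gamma$. On any input, the $N$ masked predictions use at most $NL^2(T+1)=O(N^5/\gamma^4)$ inpaintings, and $h$ is evaluated once on each. ∎

Combining Theorem 5 with Lemma 3 gives efficient reductions in both directions, and a reduction from robust to ordinary classification.

**Corollary 7.** *Given an inpainter, each of the following can be done with $\mathrm{poly}(N,1/\gamma)$ calls per input. The resulting risks are in expectation over $\omega$.*

*(a) A detector with robust risk $\beta$ against $2k$ patches yields a certified classifier with robust risk at most $2\beta+\gamma$ against $k$ patches.*

*(b) A classifier with robust risk $\beta$ against $k$ patches yields a detector with robust risk at most $2\beta+\gamma$ against $2k$ patches.*

*(c) A classifier with clean risk $\alpha$ yields a certified classifier with robust risk at most $2(\alpha+\mathrm{OPT}_k)+\gamma$ against $k$ patches.*

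### 2.3 Detecting One Patch Implies Classifying Many

Corollary 7(a) still asks the detector to handle $2k$ scattered patches. We now remove this requirement. Fix a graph on the coordinates $[n]$. Two sets of coordinates *touch* if they intersect or are joined by an edge.

**Definition 8 (Markov random field).** The distribution $\mu$ is a Markov random field if, for any sets $P,Q$ that do not touch, $x_P$ and $x_Q$ are conditionally independent given all other coordinates.

Every distribution that factorizes over the cliques of the graph has this property. Zero probabilities are allowed.

We use the property in the following form. Let $u,w$ agree outside $P\cup Q$, where $P$ and $Q$ do not touch. Let $v$ be $u$ with $P$ copied from $w$, and let $v'$ be $u$ with $Q$ copied from $w$. Then
$$\mu(v)\,\mu(v')=\mu(u)\,\mu(w).\tag{1}$$
If we identify $\Sigma$ with a cyclic group, then $v'=u+w-v$.

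A *cluster* is a nonempty collection of patches that is connected under touching. An *$(e,r)$-attack* changes only coordinates covered by at most $r$ patches that form at most $e$ clusters.

**Theorem 9 (From few patches to many).** *Let $\mu$ be a Markov random field and let $1\le e\le2k$. Let $f$ have robust risk with detection $\beta$ against $(e,2k)$-attacks. Then*
$$\mathrm{OPT}_k\le s_k(\bar f)\le\lambda\beta,\qquad
\lambda=\begin{cases}2k/e&\text{for two classes,}\\ 8k/e-3&\text{for any number of classes.}\end{cases}$$

*A separated set with loss at most $\lambda\beta$ can be built from $f$ and $\mu$ alone. For two classes:*

- *Start with the sets $A_1\cap\Omega$ and $A_2\cap\Omega$ of Definition 1.*
- *For $j=e+1,\dots,2k$, join the remaining points of the two sets that are at distance exactly $j$. Delete a vertex cover of this bipartite graph of least $\mu$-mass.*

The case $e=2k$ is Tramèr's bound. The case $e=1$ concerns a single contiguous attack.

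The proof needs two lemmas. The first says that midpoints can be spread out as much as endpoints. Exchanging coordinates between two points to control their midpoints is an idea of Ollivier & Villani (2012) on the hypercube. Gozlan et al. (2014) and Samson (2022) prove related convexity results for entropy on graphs. Our closure conditions resemble those of Plünnecke's (1970) commutative graphs.

For a random element $U$ of $\Omega$, let $H(U)$ be its entropy. Let $\mathrm{KL}(U)=-H(U)-\mathbb E\log\mu(U)$ be its relative entropy with respect to $\mu$. By Jensen's inequality,
$$\mathrm{KL}(U)\ge\log\frac1{\mu(\Theta)}\quad\text{if $U$ takes its values in a set }\Theta.\tag{2}$$

**Lemma 10 (Midpoints).** *Let $\kappa\ge1$, and let $\mathcal T\subseteq\Omega^3$ have two properties.*

- *Gluing: if $(u,v,w)$ and $(\tilde u,v,\tilde w)$ are in $\mathcal T$, then so is $(u,v,\tilde w)$.*
- *Swapping: if $(u,v,w)\in\mathcal T$ and $v'=u+w-v$, then $(u,v',w)\in\mathcal T$ and $\mu(v)\mu(v')\ge\kappa^{-2}\mu(u)\mu(w)$.*

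*For every distribution on $\mathcal T$, there is a random triple $(U,V,W)\in\mathcal T$ with the same first and third marginals such that*
$$\mathrm{KL}(V)\le\tfrac12\big(\mathrm{KL}(U)+\mathrm{KL}(W)\big)+\log\kappa .$$

*Proof.* Among distributions on $\mathcal T$ with the given first and third marginals, take the one of maximum entropy. It is unique by strict concavity.

Resampling $U$ and $W$ independently given $V$ stays in $\mathcal T$ by gluing. It keeps the marginals and does not decrease the entropy. So $U$ and $W$ are already independent given $V$, and
$$H(U,V,W)=H(U,V)+H(V,W)-H(V).\tag{3}$$

Swapping is an involution of $\mathcal T$ that fixes the endpoints. By uniqueness, $(U,V',W)$ has the same law as $(U,V,W)$, where $V'=U+W-V$. Any three of $U,V,V',W$ determine the fourth. By submodularity of entropy,
$$H(U,V,W)=H(U,V,V')\le H(U,V)+H(U,V')-H(U)=2H(U,V)-H(U).$$
In the same way, $H(U,V,W)\le2H(V,W)-H(W)$. Averaging these two bounds and comparing with (3) gives
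$$H(V)\ge\tfrac12\big(H(U)+H(W)\big).$$
Finally, since $V$ and $V'$ have the same law,
$$\mathbb E\log\mu(V)=\tfrac12\mathbb E\log\big(\mu(V)\mu(V')\big)\ge\tfrac12\big(\mathbb E\log\mu(U)+\mathbb E\log\mu(W)\big)-\log\kappa .$$
Adding the last two displays proves the lemma. ∎

The second lemma moves probability between two sets, one cluster at a time, without overloading any image.

Let $B_1,B_2\subseteq\Omega$ satisfy $d(B_1,B_2)\ge j\ge2$. A *path* is a sequence of points of $\Omega$ from $B_1$ to $B_2$ in which the change at each step is covered by one cluster, with at most $j$ patches used in total.

Suppose a path uses $a$ patches to reach a point $v$. Then $d(B_1,v)\le a$ and $d(v,B_2)\le j-a$, which forces $a=d(B_1,v)$. This has three consequences:

- the points of a path are distinct;
- its interior points lie outside $B_1\cup B_2$;
- if two paths meet at $v$, following one up to $v$ and the other afterwards gives a path.

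A *flow* assigns nonnegative weights to paths. Its *load* $\ell(v)$ is the total weight of the paths that have $v$ as an interior point. A *packing* assigns nonnegative weights to the pairs in $B_1\times B_2$ at distance $j$, so that the pairs containing any point $x$ have total weight at most $\mu(x)$.

**Lemma 11 (Routing).** *If $\mu$ is a Markov random field, then for every packing there is a flow of the same total weight with $\ell(v)\le\mu(v)$ for all $v$.*

This is a weighted analog of the theorem of Lehman & Ron (2001) on disjoint chains between two levels of the hypercube. The step from an entropy bound to a pointwise bound follows an idea of Rajala (2012).

*Proof.* Let $\mathcal F$ be the polytope of flows whose total weights at each start point and each end point equal those of the packing.

This polytope is nonempty. For a pair at distance $j$, cover the difference with $j$ patches, split them into maximal clusters, and change one cluster at a time. The changed and unchanged clusters never touch, so by (1) every intermediate point lies in $\Omega$.

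Choose $F\in\mathcal F$ minimizing $\sum_{v\in\Omega}\ell(v)^2/\mu(v)$. For this flow put $\theta(v)=\ell(v)/\mu(v)$. Let $M$ be the maximum of $\theta$, and let $\Theta$ be the set where it is attained. Suppose for contradiction that $M>1$.

Define the cost of a path as the sum of $\theta$ over its interior points. By first-order optimality, $F$ also minimizes the total weighted cost over $\mathcal F$. Call a path *tight* if it has positive weight in some minimizer of this linear cost. Let $\mathcal T$ be the set of consecutive triples $(u,v,w)$ on tight paths with $v\in\Theta$. We check the hypotheses of Lemma 10 with $\kappa=1$.

*Gluing.* Take two tight paths through $v$. By averaging, some minimizer gives both positive weight. Move a small amount of weight from these paths to the two paths obtained by exchanging their tails at $v$. The endpoint weights and the cost do not change, so the new paths are tight.

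*Swapping.* Let $(u,v,w)\in\mathcal T$ lie on a tight path, and consider the clusters of its two steps. If they touched, their union would be a cluster. We could then skip $v$ and lower the cost by $M$, contradicting tightness. So they do not touch, and (1) applies. It gives $v'=u+w-v\in\Omega$ and the required product identity. Replacing $v$ by $v'$ gives a path with the same endpoints, and changes the cost by $\theta(v')-M\le0$. By tightness the change is zero. So $v'\in\Theta$ and the new path is tight.

Now pick a path together with one of its points in $\Theta$, with probability proportional to the weight of the path under $F$. The normalizing constant is $\sum_{v\in\Theta}\ell(v)=M\mu(\Theta)$. The chosen point, its predecessor $U$ and its successor $W$ form a random triple in $\mathcal T$.

The paths containing a point $u$ have total weight at most $M\mu(u)$. This is strict if $u\notin\Theta$, including when $u$ is an endpoint, because $M>1$. Hence
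$$\Pr[U=u]\le\frac{\mu(u)}{\mu(\Theta)},$$
with strict inequality for $u\notin\Theta$. The same holds for $W$. Moreover, $U\notin\Theta$ with positive probability, since we may pick the first point of $\Theta$ on a path. Therefore
$$\mathrm{KL}(U)<\log\frac1{\mu(\Theta)},\qquad \mathrm{KL}(W)\le\log\frac1{\mu(\Theta)}.$$
Lemma 10 now gives a random $V\in\Theta$ with $\mathrm{KL}(V)<\log(1/\mu(\Theta))$. This contradicts (2). ∎

*Proof of Theorem 9.* Let $\Gamma=\Omega\setminus\bigcup_cA_c$. Then $\mu(\Gamma)\le\beta$.

First take two classes. Any change of at most $e$ patches is an $(e,2k)$-attack, so $d(A_1,A_2)\ge e+1$. By induction, the sets $B_1,B_2$ that remain at the start of round $j$ are at distance at least $j$.

Every path from $B_1$ to $B_2$ has at least $e$ interior points in $\Gamma$. To see this, take its first point in $A_2$, and its last point in $A_1$ before that. All points between these two lie in $\Gamma$. If there were fewer than $e$ of them, the two points would differ by at most $e$ clusters with at most $j\le 2k$ patches in total. That would be an $(e,2k)$-attack leading from $A_1$ to $A_2$, which is impossible.

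By Lemma 11, a packing of total weight $\delta$ therefore satisfies
$$e\,\delta\le\sum_{v\in\Gamma}\ell(v)\le\mu(\Gamma).$$
The weighted Kőnig–Egerváry theorem states that in a bipartite graph, the least weight of a vertex cover equals the greatest weight of such a packing. So each round deletes mass at most $\mu(\Gamma)/e$, and the whole deleted set $\Delta$ has
$$\mu(\Delta)\le(2k/e-1)\,\mu(\Gamma).\tag{4}$$
The remaining set is separated for $\bar f$. Its loss is at most $\Pr[x\notin A_y]+\mu(\Delta)\le(2k/e)\beta$.

For more classes, assign each label independently and uniformly to one of two groups. Apply the argument above to the two unions of sets $A_c$. This gives a random set $\Delta$ that always satisfies (4). Let $\Delta^*$ be the set of points that lie in $\Delta$ with probability at least $1/4$. By Markov's inequality, $\mu(\Delta^*)\le4(2k/e-1)\mu(\Gamma)$.

Consider two points of $\Omega$ within distance $2k$ that lie in different sets $A_c$. With probability $1/2$ they fall in different groups, and then $\Delta$ contains one of them. So one of them is in $\Delta^*$. Deleting $\Delta^*$ thus leaves a separated set, with loss at most $(8k/e-3)\beta$. Lemma 3(a) gives the bound on $\mathrm{OPT}_k$. ∎

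### 2.4 The Cost in Computation and Data

Neither reduction uses labeled examples, so both preserve the *label* complexity of the original model. Unlike Tramèr's reduction, they need access to the unlabeled distribution.

For independent pixels, an exact inpainter copies the masked region from a fresh unlabeled image. Theorem 5 then runs in polynomial time for fixed $k$ and polynomially many patches, using only $h$ and unlabeled samples. For a known Markov chain, exact inpainting takes polynomial time by dynamic programming. For a general distribution, an efficient inpainter is a real assumption.

The inpainter does not have to be exact, and it does not have to be robust.

**Proposition 12.** *Suppose that for each mask, the inpainter's total variation error is at most $\zeta$ on average over $x\sim\mu$. Then Theorem 5 holds with $NL(T+1)\zeta$ added to the risk bounds.*

*Proof.* The deterministic part of the proof of Theorem 5 holds for any inpainter. The probabilistic part only concerns the masked predictions on the clean input. Couple these with the exact ones, call by call. The probability that they ever differ is at most the expected sum of the total variation errors along the exact run.

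For each mask, the $L$ initial inpaintings contribute at most $L\zeta$. Apply Lemma 6(a) with $\varphi(z)$ equal to the error at $z$ averaged over masks. Each of the $L$ calls to Survive then contributes at most $T\zeta$. ∎

## 3. What Are Patch Detectors Claiming?

### 3.1 Interpreting the Reductions

Suppose that pixels interact only with their eight neighbors, and that patches are $p\times p$ squares. A cluster of at most $2k$ patches projects onto an interval of at most $2kp$ pixels along each axis. So it fits in one square of side $2kp$. Theorems 5 and 9 then give the following.

**Corollary 13.** *On such a Markov random field with two classes, let a detector have robust risk $\beta$ against one square patch of side $2kp$. Then there is a classifier with robust risk at most $2k\beta$ against $k$ patches of side $p$. Given an inpainter, a certified classifier with expected robust risk at most $4k\beta+\gamma$ can be evaluated with $\mathrm{poly}(n^k,1/\gamma)$ calls.*

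For $k=1$, this is the patch version of Tramèr's theorem, with the side length in the role of the distance. The example of the introduction is the case $k=2$, $p=8$, $\beta=0.5\%$ and $\gamma=1\%$.

Theorem 9 also limits how quickly a task can become harder as the attacker's budget grows.

**Corollary 14.** *Suppose the pixels are independent, patches are single pixels, and there are two classes with an arbitrary labeling rule. Then $\mathrm{OPT}_k/k$ is nonincreasing in $k\ge1$.*

*Proof.* Let $k'<k$, and let $g$ be optimal against $k'$ pixels. Define a detector that outputs $g(x)$ if $g$ is constant within distance $k'$ of $x$, and rejects otherwise. As in Lemma 3(c), accepted inputs with different labels are more than $2k'$ apart. So this detector has robust risk at most $\mathrm{OPT}_{k'}$ against $2k'$ pixels. Apply Theorem 9 with the empty graph and $e=2k'$. ∎

Concentration of measure gives *lower* bounds on the growth of robust risk on product spaces (Mahloujifar et al., 2019). Corollary 14 is an upper bound, and it has no analog for a fixed classifier. On the uniform hypercube with a constant label, a classifier that errs exactly on a product of two Hamming codes of equal length has robust risk $O(1/n)$ against one pixel and $1$ against two.

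### 3.2 The Bounds Are Tight

**Proposition 15.**

*(a) Without an assumption on $\mu$, a detector can have risk $0$ against any one square smaller than the image, while every classifier has risk at least $1/2$ against one pixel.*

*(b) The side length $2kp$ in Corollary 13 cannot be reduced.*

*(c) For all $1\le e\le2k$, the factor $2k/e$ in Theorem 9 is optimal, even for uniform bits.*

*Proof.* (a) Take two equally likely square images with different labels that differ only at two opposite corners. The detector that accepts only these images has risk $0$. Some input is one pixel away from both, so every classifier fails on one of them.

(b) Use two images that are zero outside a row segment of $2kp$ pixels. On the segment, one is all zeros and the other is all ones. This distribution factorizes into single-pixel constraints and equality constraints between neighbors, so it is a Markov random field. No square of side less than $2kp$ turns one image into the other, so detection has risk $0$. Their distance is $2k$, so $\mathrm{OPT}_k\ge1/2$.

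(c) Let $x$ be uniform on $\{0,1\}^{2m+1}$ and labeled by majority, with single pixels as patches. Put $b=\binom{2m+1}{m}2^{-(2m+1)}$. Consider the detector that rejects the Hamming weights $m+1,\dots,m+e$ and otherwise outputs the majority. Its risk against $e$ pixels is at most $eb$.

Partition the cube into symmetric chains. Exactly $\binom{2m+1}{m-2k+1}$ of them contain all the weights from $m-2k+1$ to $m+2k$. In each such chain, pair weight $m-2k+i$ with weight $m+i$, for $i=1,\dots,2k$. These pairs are disjoint, have opposite labels, and are at distance $2k$. Every classifier fails on one point of each pair. So $\mathrm{OPT}_k\ge(2k-o(1))b$ as $m\to\infty$. ∎

## 4. Extensions and Open Problems

Natural images are at best approximately Markov. Theorem 9 tolerates two kinds of deviation.

**Proposition 16.**

*(a) If $\mu$ is within total variation distance $\eta$ of a Markov random field, then the conclusion of Theorem 9 holds with $\lambda(\beta+\eta)$ in place of $\lambda\beta$.*

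*(b) Let $k=e=1$, with two classes, and let $\kappa\ge1$. In place of (1), assume only that $\mu(v)\mu(v')\ge\kappa^{-2}\mu(u)\mu(w)$ whenever $P,Q$ are patches that do not touch. Then $s_1(\bar f)\le(1+\kappa)\beta$.*

*Proof.* (a) Run the construction for the nearby field $\mu'$, for which $\mu'(\Gamma)\le\beta+\eta$. The deleted points, together with the points outside the support of $\mu'$, have $\mu'$-mass at most $(\lambda-1)(\beta+\eta)$. Their $\mu$-mass is larger by at most $\eta$. Adding $\beta$ gives the bound.

(b) Let $\mathcal T$ consist of all $(u,v,w)\in\Omega^3$ with $u\in A_1$, $w\in A_2$ and $d(u,v)=d(v,w)=1$. No $(1,2)$-attack links $A_1$ and $A_2$. So the two patches in such a triple do not touch, and $v\in\Gamma$. Hence $\mathcal T$ satisfies the hypotheses of Lemma 10.

By the assumed inequality, every pair in $(A_1\cap\Omega)\times(A_2\cap\Omega)$ at distance $2$ extends to a triple in $\mathcal T$. A packing of weight $\delta>0$ thus gives a distribution on $\mathcal T$ with $\mathrm{KL}(U),\mathrm{KL}(W)\le\log(1/\delta)$. Lemma 10 and (2) give $\delta\le\kappa\mu(\Gamma)\le\kappa\beta$. Deleting a least vertex cover finishes the proof. ∎

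Several questions remain open. Theorem 5 is polynomial for a fixed number of patches, but it is far too slow for practice, and its exponent grows with $k$. We do not know whether its factor of two can be removed at polynomial cost. It also gives no efficient reduction for $\ell_2$ or $\ell_\infty$ attacks, which cannot be erased by a short list of masks. Finally, we have not determined the best constant in Theorem 9 for more than two classes.

## 5. Conclusion

For a fixed number of patches, an inpainter makes detection and classification equivalent in polynomial time, up to factors of two in the number of patches and in the risk. It also reduces both tasks to ordinary classification. When distant regions are conditionally independent, detecting one contiguous attack already implies classification under many scattered ones, at a cost in risk that is linear in their number. Under these assumptions, a strong claim about detecting a single patch is also a strong claim about certified classification.
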